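\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{exn}{Example}

\def\proof{\noindent{Proof.} }
\def\endproof{\hfill $\Box$ \vskip .3cm}
\def\E{\mathbb{E}}
\def\Var{{\rm Var}}
\def\P{\mathbf{P}}
\def\K{\mathbf{K}}
\def\u{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\e{\mathbf{e}}
\def\F{\mathcal{F}}
\def\M{\mathcal{M}}
\def\Mb{\overline{\mathcal{M}}}

\begin{document}

\title{Random-Entry Policies for Multi-period Mean-Variance Portfolio Selection with Risk Control over Bankruptcy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multi-period mean-variance model with a bound on the probability of bankruptcy at each date is customarily solved only after Tchebycheff's inequality has replaced the probability constraints. We treat these constraints directly. Returns are independent with known first two moments, the disaster levels do not exceed the riskless growth of the initial wealth, and the investor may randomize. We give a closed-form policy, which enters the market at a random date and meets the constraints under every return distribution. It is exactly optimal in the worst case when bankruptcy means falling strictly below the riskless growth of the initial wealth. For lower disaster levels it is asymptotically optimal as the risk aversion tends to zero.

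Consider next a stationary market with squared Sharpe ratio $\theta$, riskless return $1\le s<1+\theta$, zero disaster level and tolerance $0<a<1/(1+\theta)$. There the policy is asymptotically optimal as the horizon grows, and it gives up fewer than $1/(a\theta)$ investment periods. The Tchebycheff model gives up a positive fraction of the horizon and is thus suboptimal by an exponential factor. For a known i.i.d.\ distribution that charges no hyperplane through the origin, no randomization is needed, and the long-horizon loss is asymptotic to $\chi/((1-\chi)a)$ periods as $a\to0$, where $\chi$ is the half-space depth of the origin.
\end{abstract}

\section{Introduction}

A dynamic mean-variance investor looks only at terminal wealth and may pass through very low wealth levels on the way. A natural safeguard is to limit, at every date, the probability of falling below a disaster level. This paper revisits the resulting model, the third of those studied in the mean-field framework of Cui, Li and Li \cite{CLL}. We derive a policy that is optimal for it in a boundary case and asymptotically optimal in two regimes, and we measure how much the existing solution loses.

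Li and Ng \cite{LN} extended the model of Markowitz \cite{Mar} to several periods by embedding it in a family of linear-quadratic problems. Zhu, Li and Wang \cite{ZLW} added risk control over bankruptcy. In the form given in \cite{CLL}, the problem is
\begin{align*}
(MMV\mbox{-}B)\quad \max&~~\E(x_T)-\omega\Var(x_T),\\
\mbox{s.t.}&~~x_{t+1}=s_tx_t+\P_t'\u_t,\quad t=0,\dots,T-1,\\
&~~P(x_t\le b_t)\le a_t,\quad t=1,\dots,T-1.
\end{align*}
Here $x_t$ is the wealth, $s_t$ the riskless return, $\P_t$ the vector of excess returns, $\u_t$ the portfolio, $b_t$ the disaster level and $a_t$ the tolerance. Only the first two moments of $\P_t$ are known. Both \cite{ZLW} and \cite{CLL} use Tchebycheff's inequality to pass to
\begin{align*}
(GMV)\quad \max&~~\E(x_T)-\omega\Var(x_T),\\
\mbox{s.t.}&~~x_{t+1}=s_tx_t+\P_t'\u_t,\quad t=0,\dots,T-1,\\
&~~\Var(x_t)\le a_t[\E(x_t)-b_t]^2,\quad t=1,\dots,T-1.
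\end{align*}
Proposition 2 of \cite{CLL} gives an affine policy for the Lagrangian of $(GMV)$, and the multipliers are then found numerically. The same substitution underlies the extensions to stochastic markets by Wei and Ye \cite{WY} and to asset-liability management by Li and Li \cite{LL} and Wu, Li and Li \cite{WLL}. Bielecki et al.\ \cite{BJPZ} solved a different problem, in continuous time, in which bankruptcy is forbidden altogether.

Probability constraints under moment information are also studied in distributionally robust optimization. In one period the one-sided Tchebycheff (Cantelli) inequality is exact for a fixed portfolio (El Ghaoui, Oks and Oustry \cite{EOO}), and Van Parys et al.\ \cite{VKGM} treat dynamic problems with affine controllers. Randomization is known to help in mean-variance control (Mannor and Tsitsiklis \cite{MT}), under chance constraints (Ono et al.\ \cite{Ono}) and under ambiguity (Delage, Kuhn and Wiesemann \cite{DKW}). We know of no published solution of $(MMV\mbox{-}B)$ itself. Can one do substantially better than $(GMV)$ with the same information?

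We show that one can. Throughout, $b_t$ is at most the riskless growth of $x_0$.
\begin{itemize}
\item Proposition \ref{p1} gives an explicit policy: wait until a random date, then follow a Li--Ng feedback rule. It needs no multipliers and is feasible for every distribution with the given moments. It is optimal in the worst case, among all randomized and history-dependent policies, when bankruptcy means falling strictly below the riskless growth of $x_0$. For lower disaster levels it is asymptotically optimal as $\omega\to0$.
\item Proposition \ref{p2} concerns stationary data with constant discounted disaster levels and $0<a<1/(1+\theta)$, where $\theta$ is the one-period squared Sharpe ratio. It measures the price of the constraints in lost investment periods. The new policy loses fewer than $1/(a\theta)$. If $b_t=0$ and $1\le s<1+\theta$, it is asymptotically optimal as $T\to\infty$, whereas $(GMV)$, and every nonrandomized policy feasible for all distributions, loses a positive fraction of $T$.
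\item Proposition \ref{p3} treats a known i.i.d.\ distribution. A bounded loss is then achieved without randomization. If the distribution charges no hyperplane through the origin, we find the sharp constant of the long-horizon loss as $a\to0$.
\end{itemize}
We do not find the exact optimum for all data. For a short horizon and an initial wealth well above the disaster level, $(GMV)$ can be better than the new policy (see Example \ref{ex}).

\section{Formulation under Moment Information}

The market has a riskless asset with deterministic returns $s_t>0$ and $n$ risky assets. The excess returns $\P_0,\dots,\P_{T-1}$ are independent, with means $\mu_t\ne0$ and covariances $\Sigma_t\succ0$. Let $\M$ be the set of all product laws with these moments. Put
\[
M_t=\Sigma_t+\mu_t\mu_t',\qquad \K_t=M_t^{-1}\mu_t,\qquad B_t=\mu_t'\K_t\in(0,1),\qquad
\theta_t=\frac{B_t}{1-B_t}=\mu_t'\Sigma_t^{-1}\mu_t,
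\]
where the last equality is the Sherman--Morrison formula. Also put $R_t=\prod_{j<t}s_j$ and $D_t=\prod_{j<t}(1-B_j)$. For every law in $\M$,
\begin{equation}\label{mom}
\E(1-\K_t'\P_t)=\E(1-\K_t'\P_t)^2=1-B_t.
\end{equation}

Let $U$ be uniform on $[0,1]$ and independent of the returns, and let $\F_t=\sigma(U,\P_0,\dots,\P_{t-1})$. A \emph{policy} chooses each $\u_t$ as a Borel function of $(U,\P_0,\dots,\P_{t-1})$. It is \emph{nonrandomized} if it does not use $U$. All probabilities and moments include the averaging over $U$.

We are given $\omega>0$, and $a_t\in[0,1]$ and $b_t\le R_tx_0$ for $t=1,\dots,T$. The choice $a_T=1$ gives the model of \cite{CLL}. It is convenient to normalize by
\[
y_t=2\omega R_T\Big(\frac{x_t}{R_t}-x_0\Big),\qquad
\vv_t=\frac{2\omega R_T}{R_{t+1}}\u_t,\qquad
d_t=2\omega R_T\Big(x_0-\frac{b_t}{R_t}\Big)\ge0.
\]
Then $y_0=0$ and $y_{t+1}=y_t+\vv_t'\P_t$. We call $d=\max_td_t$ the \emph{cushion}. Under $Q\in\M$ the objective is an increasing affine function of
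\[
W_Q=1+2\E(y_T)-\Var(y_T)=1+4\omega\big[\E(x_T)-\omega\Var(x_T)-R_Tx_0\big].
\]
We set $W_Q=-\infty$ if $y_T\notin L^2(Q)$. The riskless policy has value $1$, and the unconstrained optimum of \cite{LN} has value $1/D_T$.

A policy is \emph{feasible} if
\begin{equation}\label{feas}
Q(x_t<b_t)=Q(y_t<-d_t)\le a_t\qquad\mbox{for all }t=1,\dots,T\mbox{ and all }Q\in\M .
\end{equation}
Under moment information, the value of $(MMV\mbox{-}B)$ is
\[
W^*=\sup_{\rm feasible}\ \inf_{Q\in\M}W_Q .
\]
The strict inequality in (\ref{feas}) lets us include the boundary case $d=0$. If all $d_t>0$, our results also hold with the event $\{x_t\le b_t\}$. Indeed, the policies we construct then satisfy this stronger constraint, while our upper bounds use only the weaker one.

\section{Optimal Policy with Risk Control over Bankruptcy}

We begin with four lemmas that bound the value of an arbitrary policy. The first rests on the embedding identity of \cite{LN},
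\begin{equation}\label{emb}
W_Q=\max_{\gamma\in\mathbb R}\big\{2\gamma-\E(\gamma-y_T)^2\big\},
\end{equation}
in which the maximum is attained at $\gamma=1+\E(y_T)$.

\begin{lemma}\label{l1}\sl
Let $Q\in\M$ and $0\le k\le T$, and fix a policy.

(i) If $Q(y_k\le c)\ge p>0$, then $W_Q\le 2c+D_k/(pD_T)$.

(ii) If $y_T\in L^2$, then $y_k\in L^2$ and $W_Q\le 2\E(y_k)+D_k/D_T$.
\end{lemma}

\proof Minimizing over $\vv_t$ gives
\[
\E[(\gamma-y_{t+1})^2|\F_t]=(\gamma-y_t)^2-2(\gamma-y_t)\vv_t'\mu_t+\vv_t'M_t\vv_t\ge(1-B_t)(\gamma-y_t)^2 .
\]
Hence $\E(\gamma-y_T)^2\ge(D_T/D_k)\E(\gamma-y_k)^2$. In case (i) we have $\E(\gamma-y_k)^2\ge p[(\gamma-c)^+]^2$. In case (ii) we have $\E(\gamma-y_k)^2\ge(\gamma-\E y_k)^2$. Insert these bounds in (\ref{emb}) and maximize over $\gamma$.
\endproof

Let $\Mb$ be the set of product laws with means $\mu_t$ and covariances $\preceq\Sigma_t$.

\begin{lemma}\label{l2}\sl
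A feasible policy satisfies (\ref{feas}) for all $Q\in\Mb$. If $Q(y_k\le c)\ge p>0$ for some $Q\in\Mb$, then
\[
\inf_{Q'\in\M}W_{Q'}\le 2c+\frac{D_k}{pD_T}.
\]
\end{lemma}

\proof Let the $t$-th factor $Q_t$ of $Q$ have covariance $S\preceq\Sigma_t$. For $0<\eta<1$, replace it by
\[
(1-\eta)Q_t+\eta\,\mathcal N\big(\mu_t,\;S+(\Sigma_t-S)/\eta\big).
\]
This law has mean $\mu_t$, covariance $\Sigma_t$ and full support. The product of these laws lies in $\M$ and tends to $Q$ in total variation as $\eta\to0$. Pass to the limit in (\ref{feas}) and in Lemma \ref{l1}(i).
\endproof

We test policies against the extremal laws of Cantelli's inequality. For $\varepsilon\ge0$, let $\nu_t^\varepsilon$ be the law of $Y_t\mu_t$, where
\[
Y_t=-\varepsilon\ \mbox{ with probability }\ \frac1{1+\theta_t(1+\varepsilon)^2},\qquad
Y_t=1+\frac1{\theta_t(1+\varepsilon)}\ \mbox{ otherwise}.
\]
Then $\E(Y_t)=1$ and $\Var(Y_t)=1/\theta_t$. The Cauchy--Schwarz inequality gives $\mu_t\mu_t'/\theta_t\preceq\Sigma_t$, so products of these laws belong to $\Mb$. Under $\nu^0_t$, the variable $Y_t$ equals $1/B_t$ with probability $B_t$ and vanishes otherwise.

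Define the effective tolerances $\hat a_t$, $1\le t\le T$, and two sums, for $0\le k\le T$:
\[
\hat a_t=\min_{t\le r\le T}\frac{a_rD_t}{D_r},\qquad
A_k=\sum_{t<k}\theta_t\hat a_{t+1},\qquad
C_k=3\sum_{t<k}\sqrt{\theta_t\hat a_{t+1}} .
\]
Note that $\hat a_t\le a_t$ and $\hat a_t\le\hat a_{t+1}/(1-B_t)$.

\begin{lemma}\label{l3}\sl
A feasible policy satisfies $Q(y_t<-d)\le\hat a_t$ for all $Q\in\Mb$ and $1\le t\le T$.
\end{lemma}

\proof Fix $r\ge t$, and replace the factors of $Q$ with index $j\ge t$ by $\nu_j^0$. The law of $y_t$ does not change. With probability $D_r/D_t$, independently of $\F_t$, the returns $\P_t,\dots,\P_{r-1}$ all vanish, and then $y_r=y_t$. Lemma \ref{l2} now gives $Q(y_t<-d)D_r/D_t\le a_r$.
\endproof

The next lemma is the main estimate. It says that feasibility limits the rate at which probability can move to high wealth levels.

\begin{lemma}\label{l4}\sl
Let $Q^0=\nu_0^0\otimes\dots\otimes\nu_{T-1}^0$. For every feasible policy, $0\le k\le T$, $d'>d$ and $\ell>0$,
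\[
Q^0\big(y_k>d'(e^\ell-1)\big)\le A_k+C_k/\ell .
\]
\end{lemma}

\proof Put $G_t=d'+\max_{j\le t}y_j\ge d'$ and $h_t=\vv_t'\mu_t$. Fix $t$ and $\varepsilon>0$, and replace only the $t$-th factor of $Q^0$ by $\nu_t^\varepsilon$. The law of $(G_t,h_t)$ does not change. If $h_t>G_t/\varepsilon$ and $Y_t=-\varepsilon$, then $y_{t+1}<y_t-G_t\le-d'$. Lemma \ref{l3} therefore gives
\begin{equation}\label{tail}
Q^0(h_t>G_t/\varepsilon)\le\hat a_{t+1}\big[1+\theta_t(1+\varepsilon)^2\big].
\end{equation}

Now work under $Q^0$, where $G_t\le G_{t+1}\le G_t+h_t^+Y_t$. Let $\xi_t=\log(G_{t+1}/G_t)$. For $z>0$ put $\zeta=1/(e^z-1)$. The event $\{\xi_t>z\}$ requires both $Y_t=1/B_t$ and $h_t>B_tG_t/\zeta$, and these two events are independent. Using (\ref{tail}) with $\varepsilon=\zeta/B_t$, and the identity $B_t(1+\theta_t)=\theta_t$, we obtain
\[
Q^0(\xi_t>z)\le\min\big\{B_t,\ \theta_t\hat a_{t+1}(1+2\zeta+\zeta^2/B_t)\big\}.
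\]
Since $\zeta(1+\zeta)=(2\sinh(z/2))^{-2}\le z^{-2}$, we have $2\zeta+\zeta^2/B_t\le2/(B_tz^2)$. Thus
\[
\E\min\{\xi_t,\ell\}\le\ell\,\theta_t\hat a_{t+1}+\int_0^\infty\min\Big\{B_t,\frac{2\theta_t\hat a_{t+1}}{B_tz^2}\Big\}dz
=\ell\,\theta_t\hat a_{t+1}+2\sqrt{2\theta_t\hat a_{t+1}} .
\]
If $y_k>d'(e^\ell-1)$, then $\sum_{t<k}\xi_t>\ell$, and so $\sum_{t<k}\min\{\xi_t,\ell\}\ge\ell$. Markov's inequality and $2\sqrt2<3$ complete the proof.
\endproof

To state the main proposition, we introduce two deterministic quantities. The first, $w_t$, is the probability of not having entered the market before date $t$. The second, $N_t$, will bound the probability of bankruptcy. Starting from $w_0=1$ and $N_0=0$, define for $t=0,\dots,T-1$
\begin{equation}\label{rec}
\pi_t=\min\Big\{w_t,\ \frac{\hat a_{t+1}}{1-B_t}-N_t\Big\},\qquad
w_{t+1}=w_t-\pi_t,\qquad N_{t+1}=(1-B_t)(N_t+\pi_t).
\end{equation}
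The recursion gives $N_{t+1}\le\hat a_{t+1}$. Since $\hat a_t\le\hat a_{t+1}/(1-B_t)$, it follows that $\pi_t\ge0$. The sum $L_t=w_t+N_t$ satisfies $L_0=1$ and
\[
L_{t+1}=L_t-B_t(N_t+\pi_t)=\max\big\{(1-B_t)L_t,\ L_t-\theta_t\hat a_{t+1}\big\}.
\]
Let $m$ be the largest $t\le T$ with $w_t>0$. For $t<m$ we have $\pi_t<w_t$, so the second term is the maximum. For $t\ge m$ we have $\pi_t=w_t$, so the first term is. Hence
\begin{equation}\label{LT}
L_T=(1-A_m)\frac{D_T}{D_m},\qquad 1-A_m=L_m>0 .
\end{equation}
Finally, use $U$ to draw an entry date $\tau$ with $P(\tau=t)=\pi_t$ for $t<T$ and $P(\tau=T)=w_T$.

\begin{proposition}\label{p1}\sl
Consider the random-entry policy
\begin{equation}\label{pol}
\u_t^*=\mathbf 1_{\{\tau\le t\}}\,s_t(\Gamma_t-x_t)\K_t,\qquad
\Gamma_t=R_t\Big(x_0+\frac1{2\omega R_TL_T}\Big).
\end{equation}

(a) This policy is feasible. Under every $Q\in\M$ it satisfies
\[
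\E(y_t)=\frac{1-L_t}{L_T},\qquad \Var(y_t)=\frac{L_t(1-L_t)}{L_T^2},\qquad W_Q=\frac1{L_T}.
\]

(b) For $0\le k\le T$ and $\ell>0$ with $A_k+C_k/\ell<1$,
\begin{equation}\label{up}
W^*\le 2d(e^\ell-1)+\frac{D_k}{D_T(1-A_k-C_k/\ell)} .
\end{equation}

(c) If $d=0$, the policy is optimal and $W^*=1/L_T$. If $\delta=dL_T\in(0,1)$ and $\log(1/\delta)\ge4C_m/(1-A_m)$, then
\[
1\le L_TW^*\le1+2\sqrt\delta+\frac{4C_m}{(1-A_m)\log(1/\delta)} .
\]
In particular, $W^*\to1/L_T$ as $\omega\to0$ with the other data fixed.
\end{proposition}

\proof (a) Let $\gamma=1/L_T$. In normalized form the policy is $\vv_t=\mathbf 1_{\{\tau\le t\}}(\gamma-y_t)\K_t$. Therefore
\[
y_t=\gamma(1-Z_t),\qquad Z_t=\prod_{\tau\le j<t}(1-\K_j'\P_j).
\]
By (\ref{mom}) and (\ref{rec}),
\[
\E[Z_t;\tau<t]=\E[Z_t^2;\tau<t]=\sum_{j<t}\pi_j\frac{D_t}{D_j}=N_t .
\]
On $\{\tau\ge t\}$, which has probability $w_t$, we have $Z_t=1$. So $\E(Z_t)=\E(Z_t^2)=L_t$, and the stated moments and value follow. Moreover,
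\[
Q(y_t<0)=Q(Z_t>1,\ \tau<t)\le\E[Z_t^2;\tau<t]=N_t\le a_t,
\]
which proves feasibility.

(b) Combine Lemmas \ref{l4} and \ref{l2}, and let $d'\downarrow d$.

(c) The lower bound is part (a). If $d=0$, take $k=m$ in (\ref{up}), let $\ell\to\infty$ and use (\ref{LT}). Otherwise take $k=m$ and $\ell=\frac12\log(1/\delta)$. With $q=C_m/(\ell(1-A_m))\le1/2$, this gives
\[
L_TW^*\le2\sqrt\delta+\frac1{1-q}\le1+2\sqrt\delta+2q .
\]
Finally, $d$ is proportional to $\omega$, while $L_T$, $A_m$ and $C_m$ do not depend on $\omega$.
\endproof

\begin{remark}\sl
After entry, the policy obeys $\u_t^*-\E(\u_t^*|\tau)=-s_t(x_t-\E(x_t|\tau))\K_t$. This is the mean-field feedback of \cite{CLL}, with the mean conditioned on $\tau$. Part (a) remains true for serially dependent returns whose conditional means and covariances, given $\F_t$, are $\mu_t$ and $\Sigma_t$. Part (b) uses only independent laws of full support, so it does not rely on markets with arbitrage.
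\end{remark}

Two special cases are worth recording.

Case 1: Let $a_t\ge D_t$ for all $t$. Then $\tau=0$ and $L_T=D_T$, and (\ref{pol}) is the policy of Li and Ng \cite{LN}, recovered in Proposition 1 of \cite{CLL}. It is optimal for every cushion, by Lemma \ref{l1} with $k=0$.

Case 2: Let $d=0$. Then (\ref{pol}) is efficient at all dates simultaneously. At each date with $L_t<1$, the worst-case efficient frontier is
\[
\Var(x_t)=\frac{L_t}{1-L_t}\big(\E(x_t)-R_tx_0\big)^2,\qquad \E(x_t)\ge R_tx_0 .
\]
Part (a) shows that the frontier is attained. Conversely, suppose that a feasible policy has $\E(y_t)\ge\bar y\ge0$ and $\Var(y_t)\le\sigma^2$ for all $Q\in\M$. By Lemma \ref{l3}, every positive multiple of it is feasible for horizon $t$ with tolerances $\hat a_1,\dots,\hat a_t$. These tolerances produce the same $L_t$. Part (c) then gives $1+2c\bar y-c^2\sigma^2\le1/L_t$ for all $c>0$, that is, $\bar y^2\le(1/L_t-1)\sigma^2$.

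\section{Price of Bankruptcy Control with and without the Tchebycheff Inequality}

From now on the data are stationary: $\mu_t=\mu$, $\Sigma_t=\Sigma$, $d_t=d$, $a_t=a$ for $t<T$, and $a_T=1$. We drop the time index from $B$, $\theta$ and $\K$. If $a\ge1-B=1/(1+\theta)$, Case 1 applies and the constraints cost nothing. In this section we therefore assume $0<a<1/(1+\theta)$.

We have $\hat a_t=a$ for $t<T$ and $\hat a_T=1$. Solving (\ref{rec}) gives
\[
m=\min\Big\{T-1,\ \Big\lceil\frac{1-a}{a\theta}\Big\rceil-1\Big\},\qquad A_m=ma\theta .
\]
For $m\ge1$, the investor enters at date $0$ with probability $a(1+\theta)$, at each of the dates $1,\dots,m-1$ with probability $a\theta$, and at date $m$ otherwise.

Put $\beta=\log(1+\theta)$, so that the unconstrained value is $e^{\beta T}$. We express a value $W$ through its \emph{loss} $\Delta$, defined by
\[
W=e^{\beta(T-\Delta)} .
\]
Thus $\Delta$ is the number of periods that an unconstrained investor would have to give up to do no better. Let $\Delta^*$ be the loss of $W^*$, and let $\Delta^{\rm nr}$ be the loss when only nonrandomized feasible policies are allowed. Let $\Delta^{\rm GMV}$ be the loss of the optimal value of $(GMV)$ over all policies, under any fixed $Q\in\M$. All three lie in $[0,T]$. Define also
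\[
H=\Big(T-\frac{\log(1+d)}{\beta}\Big)^+,\qquad
\lambda=\Big(1-\sqrt{\frac{a\theta}{1-a}}\Big)^{-1},\qquad
\phi=\frac{\beta}{\beta+\log\lambda}\in(0,1).
\]
If $b_t=0$, $x_0>0$ and $1\le s_t=s<1+\theta$, then $d=2\omega x_0s^T$. In that case $H=(1-\beta^{-1}\log s)T+O(1)$ grows linearly in $T$.

\begin{proposition}\label{p2}\sl
Under the assumptions of this section, the following hold.

(a) For all $T$ and $d$,
\[
\min\{\Delta^{\rm GMV},\Delta^{\rm nr}\}\ge\phi H-\beta^{-1}\log(3+\theta).
\]

(b) Under every $Q\in\M$, the loss of the random-entry policy is
\[
m+\beta^{-1}\log(1-ma\theta)<\frac1{a\theta}.
\]
The difference between this number and $\Delta^*$ tends to zero as $H\to\infty$.

(c) Let $\Delta_0=\min\{H,1/(a\theta)\}$ and $\eta=(6\sqrt{a\theta}/\beta)^{1/2}$. For all $T$ and $d$,
\[
(1-\eta)\Delta_0-\frac1\beta\log\Big(2+\frac{2(1+\theta)}\eta\Big)\le\Delta^*\le\Delta_0+\frac1\beta\log\frac1{B\sqrt a}.
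\]
\end{proposition}

\proof (a) We first prove, for both problems, that the value $W$ of any policy allowed there satisfies
\begin{equation}\label{grow}
W\le2d\lambda^k+e^{\beta(T-k)},\qquad 0\le k\le T-1 .
\end{equation}

Take a policy for $(GMV)$ with $y_T\in L^2$. Its constraints read $\Var(y_t)\le af_t^2$, where $f_t=|\E(y_t)+d|$. Conditioning on $\F_t$ gives
\[
\Var(y_{t+1})\ge\E(\vv_t'\Sigma\vv_t)\ge\E(\vv_t'\mu)^2/\theta\ge(\E y_{t+1}-\E y_t)^2/\theta .
\]
For $t+1\le T-1$ we get $f_{t+1}\le f_t+\sqrt{a\theta}\,f_{t+1}$, and hence $f_{t+1}\le\lambda f_t$. So $\E(y_k)\le d\lambda^k$, and Lemma \ref{l1}(ii) gives (\ref{grow}).

Next take a feasible nonrandomized policy, and consider the law in $\Mb$ with $\P_t\equiv\mu$. Under it, $y_t$ and $h_t=\vv_t'\mu$ are constants. Let $t+1\le T-1$ and
\[
0<\varepsilon<\sqrt{(1-a)/(a\theta)}-1 .
\]
If the $t$-th factor is replaced by $\nu_t^\varepsilon$, the outcome $Y_t=-\varepsilon$ has probability greater than $a$. Lemma \ref{l2} then forces $y_t-\varepsilon h_t\ge-d$. Along the constant path, therefore,
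\[
y_{t+1}+d=y_t+d+h_t\le(1+1/\varepsilon)(y_t+d).
\]
As $\varepsilon$ increases to its bound, $1+1/\varepsilon$ tends to $\lambda$. So $y_k\le d\lambda^k$, and Lemma \ref{l2} with $p=1$ gives (\ref{grow}).

If $H=0$, claim (a) is trivial. Otherwise $d\le e^{\beta(T-H)}$. Take $k=\lfloor\phi H\rfloor\le T-1$. Since $\phi\log\lambda=\beta(1-\phi)$, inequality (\ref{grow}) yields
\[
e^{-\beta\Delta}\le2e^{-\beta H}\lambda^{\phi H}+e^{\beta}e^{-\beta\phi H}=(3+\theta)e^{-\beta\phi H}.
\]

(b) The formula and the inequality follow from (\ref{LT}). As $H\to\infty$, the quantities $m$, $A_m$ and $C_m$ are eventually constant, and $dL_T\le e^{\beta(m-H)}\to0$. Apply Proposition \ref{p1}(c).

(c) In view of (b), the upper bound requires only a feasible policy with loss at most $H+\beta^{-1}\log(1/(B\sqrt a))$. Take $\vv_t=(\gamma-y_t)\K$ with $\gamma=\min\{d\sqrt a,1/D_T\}$. By (\ref{mom}), it has $\E(y_t)\ge0$ and $\Var(y_t)=\gamma^2D_t(1-D_t)\le ad^2$. It is thus feasible by Tchebycheff's inequality, or trivially if $d=0$. Its value is
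\[
1+\gamma(1-D_T)(2-\gamma D_T)\ge1+B\gamma\ge B\sqrt a\,\min\{1+d,1/D_T\}=B\sqrt a\,e^{\beta(T-H)} .
\]

For the lower bound we may assume $\eta<1$ and $H>0$. Use (\ref{up}) with $k=\lfloor(1-\eta)\Delta_0\rfloor\le T-1$ and $\ell=\beta\eta\Delta_0$. Then $A_k=ka\theta\le1-\eta$ and $C_k/\ell\le3\sqrt{a\theta}/(\beta\eta)=\eta/2$. Hence
\[
e^{-\beta\Delta^*}\le2e^{\ell-\beta H}+\frac2\eta e^{-\beta k}\le\Big(2+\frac{2(1+\theta)}\eta\Big)e^{-\beta(1-\eta)\Delta_0}.
\]
\endproof

Parts (a) and (b) give the comparison with \cite{CLL}. Under every $Q\in\M$, the ratio of the value of (\ref{pol}) to the optimal value of $(GMV)$, both in the normalization $W$, is at least
\[
\frac{(1+\theta)^{\phi H-1/(a\theta)}}{3+\theta}.
\]
Part (a) also shows that replacing Tchebycheff's inequality by a sharper one cannot remove this exponential gap, as long as the policy is nonrandomized and feasible for all of $\M$. Part (c) determines the optimal loss to first order for all horizons and cushions at once:
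\[
\Delta^*=\big(1+O(a^{1/4})\big)\min\Big\{H,\frac1{a\theta}\Big\}+O\Big(\log\frac1a\Big)\qquad(a\to0),
\]
with constants that depend only on $\theta$.

\section{Price of Bankruptcy Control under a Known Return Distribution}

We keep the stationary data, now with $0<a\le1/2$. The returns are i.i.d.\ with a known law $\nu$, and the constraints are imposed only under $Q=\nu^{\otimes T}$. Let $\Delta^\nu$ be the loss of the optimal value over \emph{nonrandomized} policies.

By a \emph{strategy} we mean a nonrandomized policy on an infinite horizon. We write $g_0=0,g_1,\dots$ for its gains, so that $g_{t+1}=g_t+\vv_t'\P_t$. A strategy has \emph{cost at most} $\Lambda>0$ if, for some $C\ge1$,
\begin{equation}\label{cost}
\sum_{t\ge1}P(g_t<0)\le\Lambda\qquad\mbox{and}\qquad\E(1-g_t)^2\le Ce^{-\beta t}\quad\mbox{for all }t\ge0 .
\end{equation}

\begin{lemma}\label{l5}\sl
If (\ref{cost}) holds for some strategy, then $\Delta^\nu\le\Lambda/a+O(\log(1/a))$. The implied constant depends only on $\nu$, $\Lambda$ and $C$.
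\end{lemma}

\proof Let $\alpha=\min\{a/\Lambda,1/2\}$. Choose a Borel set $S$ with $0<\nu(S)<1$. There is an $n_0=O(\log(1/a))$ such that every value of the string $(\mathbf 1_S(\P_j))_{j<n_0}$ has probability at most $\alpha^2$. Group these values greedily into classes of probability at most $\alpha$, each except the last having probability greater than $\alpha-\alpha^2$. The number $N$ of classes is at most $3+1/\alpha$.

Set $\tau=n_0+i$ on the $i$-th class, $0\le i<N$. Hold the riskless asset until $\tau$, and then run $\gamma>0$ times the strategy on $\P_\tau,\P_{\tau+1},\dots$. These returns are i.i.d.\ and independent of $\tau$. With $g_j=0$ for $j<0$, we obtain
\[
Q(y_t<0)=\sum_jQ(\tau=j)P(g_{t-j}<0)\le\alpha\Lambda\le a
\]
and $\E(\gamma-y_T)^2\le\gamma^2Ce^{-\beta(T-n_0-N)}$. For $\gamma=C^{-1}e^{\beta(T-n_0-N)}$, identity (\ref{emb}) gives $W_Q\ge\gamma$. Thus $\Delta^\nu\le n_0+N+\beta^{-1}\log C$.
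\endproof

The sharp constant involves Tukey's half-space depth \cite{Tuk} of the origin,
\[
\chi=\inf_{|\e|=1}\nu(\e'\P<0),\qquad \kappa=\frac{\chi}{1-\chi},
\]
and the condition
\begin{equation}\label{nondeg}
\nu(\e'\P=0)=0\quad\mbox{for all }\e\ne0 .
\end{equation}
Cantelli's inequality gives $\kappa\le1/\theta$. For Gaussian returns, $\chi$ is the standard normal distribution function at $-\sqrt\theta$. The construction below starts with a variant of the classical doubling system.

\begin{lemma}\label{l6}\sl
Under (\ref{nondeg}), for every $\varepsilon>0$ there is a strategy of cost at most $\kappa+\varepsilon$.
\end{lemma}

\proof Call $\vv_t=(1-g_t)\K$ the \emph{target rule}. Suppose it is started at a bounded stopping time $\sigma$, and let $z=1-g_\sigma$. By (\ref{mom}),
\[
\E[(1-g_{\sigma+j})^2|\F_\sigma]=z^2(1-B)^j .
\]
So the conditional expected number of dates $t\ge\sigma$ with $g_t<0$ is at most
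\begin{equation}\label{psi}
\sum_{j\ge0}\min\{1,z^2(1-B)^j\}\le\min\{z^2/B,\ c_r|z|^r\},\qquad0<r\le1,
\end{equation}
where $c_r=1/(1-(1-B)^{r/2})$. Our strategy will switch to the target rule at a bounded stopping time and will have square-integrable gains. The second condition in (\ref{cost}) then holds, and it remains to count the dates with negative gain.

\emph{Step 1: reaching a positive gain.} Choose a unit vector $\e$, and write $X=\e'\P$ and $p=\nu(X<0)$. Choose also a large $\Theta$ with $\nu(\Theta X=1)=0$, and write $p'=\nu(\Theta X<1)$. By (\ref{nondeg}), $p'\to p$ as $\Theta\to\infty$. We can therefore arrange that $p'<1$ and $p/(1-p')<\kappa+\varepsilon/4$.

Take $\vv_0=\e$, and then $\vv_t=-\Theta g_t\e$ while $g_t<0$, so that $g_{t+1}=g_t(1-\Theta\e'\P_t)$. Stop at the first date $\sigma_1$ at which the gain is positive or the date equals $n_1$. Almost surely $g_{\sigma_1}\ne0$. The expected number of dates $t\le\sigma_1$ with negative gain is at most $\sum_{t\ge1}p(p')^{t-1}<\kappa+\varepsilon/4$.

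If $g_{\sigma_1}<0$, start the target rule. By (\ref{psi}) and $|1-g|^r\le1+|g|^r$, this adds at most
\[
c_r\Big(p(p')^{n_1-1}+\E[|X|^r;X<0]\,\rho^{\,n_1-1}\Big),\qquad\rho=\E[(1-\Theta X)^r;\Theta X<1].
\]
By dominated convergence, $\rho\to p'<1$ as $r\to0$. Fix $r$ with $\rho<1$, and then fix $n_1$ so that this contribution is less than $\varepsilon/4$.

\emph{Step 2: small positive gains.} Write $g=g_{\sigma_1}$, and choose $\delta\in(0,1)$ with $P(0<g<\delta)<B\varepsilon/4$. On this event start the target rule. By (\ref{psi}), this adds less than $\varepsilon/4$.

\emph{Step 3: approaching the target.} If $g\ge\delta$, hold the constant position $(1-g)\K/(Bn_2)$. Do so until the gain is negative or $n_2$ periods have passed, and then start the target rule. Let $J\le n_2$ be the number of periods used. After $j\le J$ periods the gain is
\[
\Big(1-\frac j{n_2}\Big)g+\frac j{n_2}+\frac{1-g}{n_2}S_j ,
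\]
where $S_j$ is a sum of $j$ independent copies of $\K'\P/B-1$. Each copy has mean $0$ and variance $1/\theta$. Put $V=|1-g||S_J|/n_2$. Optional stopping gives $\E[V^2|\F_{\sigma_1}]\le(1-g)^2/(\theta n_2)$.

Let $z=1-g_{\sigma_1+J}$. If $J=n_2$, then $|z|=V$. If $J<n_2$, the gain is negative although its first two terms sum to at least $\delta$. In that case $V>\delta$ and $0<z\le1+V$. In both cases $|z|\le(1+1/\delta)V$. By (\ref{psi}), this step adds at most
\[
\frac{(1+1/\delta)^2\,\E(1-g)^2}{B\theta n_2},
\]
which is less than $\varepsilon/4$ for large $n_2$.
\endproof

\begin{proposition}\label{p3}\sl
(a) For every $\nu$, uniformly in $T$ and $d$,
\[
\Delta^\nu\le\frac1{a\theta}+O(\log(1/a)).
\]

(b) Suppose that (\ref{nondeg}) holds. For every $\varepsilon>0$, uniformly in $T$ and $d$,
\[
\Delta^\nu\le\frac{\kappa+\varepsilon}a+O(\log(1/a)).
\]
Conversely, even if randomization is allowed,
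\[
\liminf_{H\to\infty}\Delta^\nu\ge\frac\kappa a-O(\log(1/a)).
\]
The implied constants depend only on $\nu$ and $\varepsilon$. Consequently,
\[
\lim_{a\to0}\liminf_{H\to\infty}a\Delta^\nu=\lim_{a\to0}\limsup_{H\to\infty}a\Delta^\nu=\frac\chi{1-\chi}.
\]
\end{proposition}

\proof The target rule started at date $0$ satisfies (\ref{cost}) with $C=1$ and $\Lambda=\sum_{t\ge1}(1-B)^t=1/\theta$. So Lemma \ref{l5} gives (a). Lemmas \ref{l5} and \ref{l6} give the upper bound in (b).

For the lower bound we may assume $k=\lfloor\kappa/a\rfloor-1\ge1$ and $H>k$. Let $0<\eta<\chi$. Condition (\ref{nondeg}) and compactness of the unit sphere give a $z>0$ such that $\nu(|\e'\P|\le z)\le\eta$ for all unit vectors $\e$. Indeed, if $\e_i\to\e$ and $z_i\to0$, Fatou's lemma gives $\limsup_i\nu(|\e_i'\P|\le z_i)\le\nu(\e'\P=0)=0$. Choose also $z'>0$ with $\nu(|\P|>z')\le\eta$. Put $\lambda_1=1+z'/z$ and $c_t=(1+d)\lambda_1^t-d$.

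Fix a policy that satisfies the constraints under $Q$, and let $t<k$. On $\{y_t\le c_t\}$ there are two possibilities.
\begin{itemize}
\item $|\vv_t|\le(c_t+d)/z$. Then $y_{t+1}>c_{t+1}$ requires $|\P_t|>z'$, which has conditional probability at most $\eta$.
\item $|\vv_t|>(c_t+d)/z$. Then $y_{t+1}<-d$ has conditional probability at least $\chi-\eta$, so this possibility occurs with probability at most $a/(\chi-\eta)$. Moreover, $y_{t+1}>c_{t+1}$ requires $\vv_t'\P_t>0$, which has conditional probability at most $1-\chi$.
\end{itemize}
Since $y_0\le c_0$, summing over $t$ yields
\[
Q(y_k>c_k)\le k\Big(\eta+\frac{a(1-\chi)}{\chi-\eta}\Big).
\]
As $\eta\to0$, the right-hand side tends to $ka/\kappa\le1-a/\kappa$. Fix $\eta$, independently of $T$ and $d$, so that it is at most $1-a/(2\kappa)$. Lemma \ref{l1}(i) now gives
\[
e^{-\beta\Delta^\nu}\le2\lambda_1^ke^{-\beta H}+\frac{2\kappa}ae^{-\beta k}.
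\]
Letting $H\to\infty$, we obtain $\liminf\Delta^\nu\ge\kappa/a-2-\beta^{-1}\log(2\kappa/a)$.
\endproof

\begin{remark}\sl
If $\nu$ has a density and $d>0$, the upper bounds on $\Delta^\nu$ hold within the class used in \cite{CLL}, namely nonrandomized policies that depend only on $(t,x_t)$. We use a theorem of Feinberg and Piunovskiy \cite{FP}. In a Borel Markov decision process with nonatomic initial distribution and nonatomic transition probabilities, the vector of finitely many expected total rewards of any policy is attained by a nonrandomized Markov policy.

Take the policy of Lemma \ref{l5} for the tolerance $a/(1+a)$, and add a fixed vector $\eta\e$ to each position. For small $\eta$ it satisfies the constraints with tolerance $a$, and its value changes arbitrarily little. For all but countably many $\eta$, its positions are almost surely nonzero. The conditional laws of $\vv_t$ given $y_t$ define a randomized Markov policy with the same law of each $y_t$. From date $1$ on, with action set $\mathbb R^n\setminus\{0\}$, the process is nonatomic. Apply the theorem to the bankruptcy indicators and to $y_T^+$, $y_T^-$ and $y_T^2$.
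\end{remark}

\begin{exn}\label{ex}\sl
The pension fund example of \cite{CLL} has $s=1.05$, $x_0=1$, $b_t=0$ and $a=0.1$. Its return data give $B\approx0.215$ and $\theta\approx0.273$.

For $T=5$, the entry probabilities at dates $0,\dots,4$ are approximately
\[
0.127,\quad0.027,\quad0.027,\quad0.027,\quad0.791,
\]
and $1/L_5\approx1.429$. As $\omega\to0$, this is the limit of $W^*$. By (\ref{grow}) with $k=4$, the limiting value of $(GMV)$ is at most $1+\theta\approx1.273$. For $\omega=1$, on the other hand, the cushion is large and $(GMV)$ is better. The policy used in the proof of Proposition \ref{p2}(c) is feasible for $(GMV)$ and already has value about $2.0$.

Now keep $\omega=1$ and lengthen the horizon. For all $T\ge33$ we have $m=32$, and the random-entry policy loses about $23.4$ periods. By Proposition \ref{p2}(a), $(GMV)$ loses at least $0.44T-7.5$ periods. The ratio of the two values exceeds $20$ at $T=100$ and $10^5$ at $T=200$. If the returns are known to be Gaussian, the constant $1/\theta\approx3.66$ is replaced by $\kappa\approx0.43$.
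\end{exn}

\section{Conclusions}

We have treated the bankruptcy constraints of the multi-period mean-variance model without passing to $(GMV)$. Under moment information, the random-entry policy is optimal at zero cushion and asymptotically optimal as the risk aversion vanishes. In a stationary market with $0<a<1/(1+\theta)$, it is also asymptotically optimal as $H\to\infty$, and it then improves on $(GMV)$ by a factor exponential in $H$.

The gain comes from spreading the risky start of the Li--Ng policy over many dates. It therefore depends on the constraints being imposed date by date, as they are in \cite{CLL}. It gives no comparable bound on the probability of being bankrupt at least once. We leave open that version of the problem, as well as the exact optimum for a positive cushion at a fixed horizon and trade-off parameter.

\end{document}
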